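# Identification of the Lost Mass of Probabilistic Context-free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inconsistent probabilistic context-free grammar loses probability mass to infinite derivations, which no corpus contains. We ask what the distribution of the finite derivations reveals about the amount lost, and we determine exactly which sets of values can remain possible. In particular, any finite union of closed intervals in (0,1) can be the set of possible positive losses. The proof shows that the inconsistent grammars with a given renormalization can form any nonempty compact real algebraic set. We also show that deciding whether one such grammar exists is complete for the existential theory of the reals, and we derive consequences for maximum likelihood and Bayesian estimation.

## 1 Introduction

The mass of a probabilistic context-free grammar is the total probability of its finite derivations, and the grammar is consistent if its mass is one. The usual estimators return consistent grammars (Chaudhuri et al., 1983; Chi and Geman, 1998). In (Nederhof and Satta, 2006) this is proved for rules of any form by means of renormalization (Abney et al., 1999; Chi, 1999), which divides the probabilities of all finite derivations by the mass. An inconsistent grammar therefore always has lower likelihood than its renormalization.

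That comparison counts the absence of infinite derivations from the data as evidence. If they are absent because they cannot be recorded, the likelihood should be conditioned on termination, and the two grammars then tie. This raises a question: given the renormalization of a grammar, how much mass can the grammar have lost?

With one nonterminal there are at most two answers. For instance, the rules $S\to SS$ and $S\to a$ with probabilities $1/3$ and $2/3$ arise either from themselves or from the reversed probabilities, which lose mass $1/2$.

The closest earlier work is (Gwynne and Liu, 2024), on multitype branching processes conditioned on extinction. That paper identifies the preimages of a subcritical process with fixed points of its generating function. It proves that a supercritical preimage exists, under hypotheses that include irreducibility, and gives a two-type example with three such preimages. For grammars, the conditioned likelihood was proposed for Bayesian estimation in (Cohen and Johnson, 2013). To our knowledge, the possible sets of masses have not been studied.

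Here we characterize these sets completely. For example, there is a tree bank whose best explanations under the conditioned likelihood have exactly the masses $(0,0.99]\cup\{1\}$. The characterization rests on a universality theorem, in the spirit of the one for Nash equilibria in (Datta, 2003). For strongly connected grammars, two nonterminals allow any finite number of inconsistent preimages, and three are necessary and sufficient for a continuum. We also show that existence and non-uniqueness of an inconsistent preimage are $\exists\mathbb R$-complete problems, although consistency is decidable in polynomial time (Etessami and Yannakakis, 2009).

Section 2 fixes notation, and Section 3 determines which rule sets admit inconsistent preimages. Section 4 proves universality, from which Section 5 derives the main results. Section 6 applies them to estimation, and Section 7 concludes.

## 2 Preliminaries

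A **context-free grammar** (CFG) is a tuple $G=(N,\Sigma,S,R)$ of nonterminals, terminals, start symbol and rules. We assume that every nonterminal occurs in some complete derivation. A **probabilistic** CFG (PCFG) on $G$ assigns a positive number $p(A\to\alpha)$ to each rule, with sum one for each $A$.

For $x\in\mathbb R^N$, let $x^\alpha$ be the product of $x_B$ over all occurrences of nonterminals $B$ in $\alpha$. A PCFG $p$ has **generating polynomials**

$$F_A(x)=\sum_{A\to\alpha}p(A\to\alpha)\,x^\alpha. \qquad (1)$$

We sometimes specify a PCFG by these polynomials, with one rule for each monomial and the rule $A\to a$ for the constant term.

Let $Z_A>0$ be the total probability of the terminating derivations from $A$. The vector $Z$ is the least nonnegative solution of $F(x)=x$. The **mass** of $p$ is $Z_S$, and $p$ is **consistent** if $Z_S=1$. Under our assumptions this is equivalent to $Z=\mathbf 1$, the all-ones vector. The **renormalization** of $p$ is

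$$\mathcal R(p)(A\to\alpha)=p(A\to\alpha)\,Z^\alpha/Z_A. \qquad (2)$$

It is a consistent PCFG and gives each complete derivation $d$ the probability $p(d)/Z_S$ (Nederhof and Satta, 2006, Lemma 1).

Let $M$ be the Jacobian of $F$ at $\mathbf 1$, and let $\rho$ denote spectral radius. A PCFG is **subcritical** if $\rho(M)<1$, or equivalently, if it is consistent with finite expected derivation length. Relative frequency estimates from tree banks are subcritical (Chi, 1999; Etessami et al., 2013).

We say that $A$ **reaches** $B$ if $A$ derives a string containing $B$ in zero or more steps. The classes of mutual reachability are the **components**, and $G$ is **strongly connected** if there is only one. Components are ordered so that each lies above the others that it reaches.

A component $K$ is **expansive** if one of its rules has two occurrences of members of $K$ on the right-hand side. We write $M_K$ for the diagonal block of $M$ on $K$, so that $\rho(M)=\max_K\rho(M_K)$.

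A **form** is a homogeneous polynomial. We use the following theorem of (Pólya, 1928). If a form $h$ is positive on all nonzero nonnegative vectors, then for all large $j$, every monomial of degree $j+\deg h$ has a positive coefficient in $(\sum_i x_i)^jh$. For standard facts on semialgebraic sets, see (Bochnak et al., 1998).

## 3 Sources of a PCFG

This section studies when inconsistent preimages exist. Let $q$ be a consistent PCFG on $G$. A **source** of $q$ is a PCFG $p$ on $G$ with $\mathcal R(p)=q$. We write $W(q)$ for the set of masses of the sources.

Let $\mathrm{Fix}(q)$ be the set of positive fixed points of the generating polynomials of $q$, and let $X(q)=\mathrm{Fix}(q)\setminus\{\mathbf 1\}$. The first lemma is the grammar version of the correspondence in (Gwynne and Liu, 2024).

**Lemma 1** *The formula*

$$q^x(A\to\alpha)=q(A\to\alpha)\,x^\alpha/x_A \qquad (3)$$

*defines a bijection from $\mathrm{Fix}(q)$ to the sources of $q$, and $Z_A(q^x)=1/x_A$. In particular $x\ge\mathbf 1$, and the inconsistent sources correspond to $X(q)$.*

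*Proof.* The numbers in (3) sum to one for each $A$ exactly when $F(x)=x$. Along a terminating derivation $d$ from $A$, the factors cancel to give $q^x(d)=q(d)/x_A$. Hence $Z_A(q^x)=1/x_A$, which gives injectivity and, by (2), $\mathcal R(q^x)=q$. Conversely, (2) shows that a source $p$ equals $q^x$ for $x_A=1/Z_A(p)$. ■

Since $x\ge\mathbf 1$, whenever $B$ occurs in $\alpha$ we have

$$x_A-1\ \ge\ q(A\to\alpha)\,(x_B-1). \qquad (4)$$

For a component $K$, consider the equations $x_A=F_A(x)$, $A\in K$, with all variables outside $K$ set to one. Let $X_K(q)$ be the set of their solutions in $[1,\infty)^K$ other than $\mathbf 1$. The next lemma is proved in Appendix A. Its existence statement is a version, for polynomials, of the theorem of Gwynne and Liu.

**Lemma 2** *If $K$ is not expansive, then $\rho(M_K)<1$ and $X_K(q)=\emptyset$. If $K$ is expansive, then $X_K(q)\neq\emptyset$ if and only if $\rho(M_K)<1$. In that case $X_K(q)$ is compact, and none of its points exceeds another in every coordinate. Moreover, a single compact subset of $(1,\infty)^K$ then contains $X_K(q')$ for all $q'$ near $q$.*

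Given $x\in X(q)$, choose a lowest component $K$ on which $x$ differs from $\mathbf 1$. We call $K$ a **base** of $x$. The restriction of $x$ to $K$ belongs to $X_K(q)$, so a base is expansive.

A point of $X_K(q)$ need not extend to the whole grammar. We say that a component $L\ne K$ **pumps** $K$ if some rule of $L$ has two distinct occurrences on its right-hand side, one of a member of $L$ and one of a nonterminal that reaches $K$.

**Theorem 1** *Let $G$ be a CFG.*

*(a) If no component is expansive, then no consistent PCFG on $G$ has an inconsistent source.*

*(b) If some expansive component is not pumped, then every subcritical PCFG on $G$ has one.*

*(c) Otherwise, some subcritical PCFGs on $G$ have one and some do not.*

*Proof.* Part (a) holds because bases are expansive.

For (b), let $K$ be the component in question. Set $x_A=1$ if $A$ does not reach $K$, and use a point of $X_K(q)$ on $K$. Treat the remaining components $L$ from the bottom up. Since $L$ does not pump $K$, it is not expansive. Also, if a right-hand side of a rule of $L$ contains a member of $L$, then its other nonterminals have value one. The equations of $L$ therefore read $x_L=M_Lx_L+b$, where $b$ is a polynomial vector with nonnegative coefficients in the values already chosen. Their solution is $(I-M_L)^{-1}b\ge\mathbf 1$. We note that the resulting $x$ depends continuously on $q$ and the chosen point of $X_K(q)$.

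For the first claim in (c), select for each nonterminal a rule that starts a shortest terminating derivation. The selected rules have no cycles. Suppose a component $L$ gives them probability one. Then $M_L$ is nilpotent, and for any positive values of the lower variables, the equations of $L$ have a positive solution with nilpotent Jacobian. By the implicit function theorem, nearby positive probabilities retain a positive solution, and they also retain $\rho(M_L)<1$.

Fix an expansive $K$ and choose such probabilities from the bottom up. Use the value one on components that do not reach $K$, a point of $X_K$ on $K$, and the solutions just described elsewhere. This gives a subcritical $q$ and a point of $X(q)$.

For the second claim, observe that every expansive $K$ is pumped by a non-expansive component. Indeed, take a component that pumps a highest expansive component reaching $K$.

Again choose probabilities from the bottom up, with $\rho(M_K)<1$ on expansive components. Consider a non-expansive $L$ that pumps some component. By Lemma 2 and (4), there is a $\delta>0$, depending only on the probabilities below $L$, with the following property. If $C$ lies below $L$ and reaches a base of $x$, then $x_C\ge1+\delta$.

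For each member of $L$, put the uniform distribution on its rules whose right-hand side contains a member of $L$. This makes $M_L$ stochastic and irreducible. Multiplying the probability of any one of these rules by $1+\delta$ then raises the spectral radius above one. Perturb the probabilities to be positive on all rules, retaining this last property.

Now suppose that $x\in X(q)$, and take a non-expansive $L$ that pumps a base of $x$. The equations of $L$ give $x_L\ge M'x_L$ for a nonnegative matrix $M'$ with $\rho(M')>1$. This is impossible for positive $x_L$. ■

## 4 Universality

We now construct grammars with prescribed fixed points. Partition a set of $n$ nonterminals into blocks. Let $m$ be the mean of all the variables, and let $s_A$ be the mean over the block of $A$. We arrange that $m$ satisfies an equation of its own, as happens for multilinear PageRank (Meini and Poloni, 2017).

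**Lemma 3** *Let $r\ge2$. Assign a form of degree $r-1$ in the $n$ variables to each block, and write $h_A$ for the form of the block of $A$. Suppose that every monomial of degree $r-1$ not containing $x_A$ has coefficient at least $c_0>0$ in $h_A$. Let $c_1\ge c_0$ bound all coefficients in absolute value. Then for every $t\ge1+8n^{r-1}c_1/c_0$ there is a strongly connected subcritical PCFG $q$ with*

$$X(q)=\{x>0 : s_A=t \text{ and } (x_A-t)\,h_A(x)=0\text{ for all }A\}. \qquad (5)$$

*Each $F_A$ is a positive constant plus a form of degree $r$. If there is only one block, every monomial of degree $r$ has a positive coefficient in every $F_A$.*

*Proof.* Put

$$\nu=n^{1-r},\qquad \eta=\frac{\nu}{8c_1},\qquad \theta=\sum_{j=0}^{r-1}t^{-j},\qquad \beta=\frac1{\theta t^{r-1}}=\frac{t-1}{t^r-1},$$

and define

$$F_A=1-\beta+\beta\left[s_Am^{r-1}+\theta\,(x_A-s_A)(m^{r-1}-\eta h_A)\right]. \qquad (6)$$

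Clearly $F_A(\mathbf 1)=1$. To check the signs of the coefficients, write the bracket as

$$\theta x_A(m^{r-1}-\eta h_A)+s_A\varphi_A,\qquad \varphi_A=\theta\eta h_A-(\theta-1)m^{r-1}. \qquad (7)$$

The coefficients of $m^{r-1}$ lie in $[\nu,1]$, and $0<\theta-1<1/(t-1)\le\eta c_0\le\nu/8$. Thus the coefficients of $m^{r-1}-\eta h_A$ are at least $7\nu/8$. Those of $\varphi_A$ are at least $-3\nu/8$, and they are positive on monomials without $x_A$.

The product $s_A\varphi_A$ is an average of products $x_B\varphi_A$. Hence a monomial containing $x_A$ has coefficient at least $\nu/2$ in the bracket. Any other monomial has a nonnegative coefficient, which is positive if $s_A=m$. So (6) defines a strongly connected PCFG. It is subcritical because each row of $M$ sums to $r\beta<1$.

Let $x$ be a positive fixed point. Averaging (6), first over a block and then over $N$, gives

$$s_A=1-\beta+\beta s_Am^{r-1},\qquad m=1-\beta+\beta m^r. \qquad (8)$$

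By strict convexity, the only positive solutions of the second equation are $1$ and $t$. If $m=1$, then $x=\mathbf 1$ by Lemma 1. If $m=t$, then $\beta m^{r-1}<1$, so the first equation has the unique solution $s_A=t$. Finally, whenever all $s_A$ equal $t$, equation (6) reduces to

$$F_A(x)-x_A=-\eta t^{1-r}(x_A-t)\,h_A(x).$$

This proves both inclusions in (5). ■

**Theorem 2** *Let $n\ge2$.*

*(a) Every nonempty compact real algebraic set $Y\subset\mathbb R^{n-1}$ is affinely isomorphic to $X(q)$ for some strongly connected subcritical PCFG $q$ with $n$ nonterminals.*

*(b) Every strongly connected consistent PCFG $q$ with $n$ nonterminals has $\dim X(q)\le n-2$.*

Spheres in (a) show that the bound in (b) is attained.

*Proof.* For (a), identify $\mathbb R^{n-1}$ affinely with the hyperplane $m=1$, in such a way that $Y$ contains $\mathbf 1$ and lies in the open positive orthant. Write $Y$ as the zero set in this hyperplane of a sum of squares $g$, and homogenize $g$ by powers of $m$.

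On each face $x_A=0$, the resulting form is positive on nonzero nonnegative vectors. By Pólya's theorem, multiplication by a large power of $m$ makes it satisfy the hypothesis of Lemma 3, with a single block. For all large $t$ we obtain

$$X(q)=\{t\mathbf 1\}\cup tY=tY. \qquad (9)$$

For (b), Lemma 2 shows that $\mathrm{Fix}(q)$ lies in a box $[1,b]^n$, and that each line parallel to $\mathbf 1$ meets $X(q)$ at most once. Let $g$ be the square-free part of the greatest common divisor of the polynomials $F_A-x_A$. Its zeros in the open positive orthant belong to $\mathrm{Fix}(q)$. The complement of the box in that orthant is connected, so we may assume $g>0$ there.

Take any positive point outside $X(q)\cup\mathbb R\mathbf 1$. In at least one of the directions $\pm\mathbf 1$, it can be moved to that complement without meeting $\mathrm{Fix}(q)$. Hence $g>0$ at the point. Such points are dense, so $g\ge0$ on the orthant, and $\nabla g=0$ at each positive zero of $g$.

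Every point of $X(q)$ is therefore either a singular point of the square-free hypersurface $g=0$, or a common zero of the quotients of the $F_A-x_A$ by their greatest common divisor. Both sets have dimension at most $n-2$. ■

## 5 Lost mass

We can now answer our question. The fixed points in (9) have large coordinates, so they give only small masses. One more nonterminal removes this restriction. In what follows, closed intervals may be single points.

**Lemma 4** *Let $U\subset(0,\infty)$ be a nonempty finite union of compact intervals. There is a strongly connected subcritical PCFG $q$ with four nonterminals and start symbol $T$ such that $\{x_T-1:x\in X(q)\}=U$. If $U$ has rational endpoints, then $q$ can be chosen rational.*

*Proof.* Write $U$ as a disjoint union of intervals $[a_i,b_i]$, and let $u_0=\max U$. The polynomial $g(u)=-\prod_i(u-a_i)(u-b_i)$ is nonnegative exactly on $U$. Choose $\epsilon>0$ with $\epsilon\max g<4$, and set

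$$Y=\{z\in\mathbb R^3: z_1+z_2+z_3=3,\ (z_2-z_3)^2=\epsilon\, g(u_0z_1)\}. \qquad (10)$$

On $Y$, the value $u_0z_1$ ranges over exactly $U$. Also $0<z_1\le1$ and $|z_2-z_3|<2\le z_2+z_3$, so $Y$ is a compact subset of the open positive orthant. It contains $\mathbf 1$ because $g(u_0)=0$.

By (9), for some $r$ and all large $t$ there is a PCFG $q_0$ with $X(q_0)=tY$. Take $t$ so large that $\lambda=u_0/(t^r-1)<1$, and put

$$P(x)=1-\lambda+t^{-r}\left(u_0x_1m^{r-1}+\lambda m^r\right), \qquad (11)$$

where $m=(x_1+x_2+x_3)/3$. Then $P(\mathbf 1)=1$, and $P(tz)=1+u_0z_1$ for $z\in Y$.

Add a nonterminal $T$ with $F_T=P$, and replace $F_1$ by $F_1+\epsilon'(x_T-P)$. For small $\epsilon'>0$, the coefficients remain positive by the last sentence of Lemma 3. The new PCFG is strongly connected, and its positive fixed points are the pairs $(x,P(x))$ with $x\in\mathrm{Fix}(q_0)$.

Let $v$ equal one on the old nonterminals, and let $v_T$ be slightly larger than $\nabla P(\mathbf 1)\cdot\mathbf 1$. Then $Mv<v$ in every coordinate, so the new PCFG is subcritical. If the endpoints are rational, all choices can be made rational. ■

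**Theorem 3** *A set $W$ equals $W(q)$ for some consistent PCFG $q$ if and only if*

$$W=\{1\}\cup(E\setminus\{0\}), \qquad (12)$$

*where $E\subset[0,1)$ is a finite, possibly empty, union of closed intervals. For strongly connected PCFGs, the same statement holds with $E\subset(0,1)$. In both cases $q$ can be chosen subcritical with at most five nonterminals, and rational if the endpoints of $E$ are rational.*

*Proof.* We start with necessity. The set $\mathrm{Fix}(q)=\{x\ge\mathbf 1:F(x)=x\}$ is closed and semialgebraic. By (4), there is a $c>0$ such that $x_S-1\ge c(x_A-1)$ on this set, for every $A$. A bound on $x_S$ thus bounds all coordinates, so the projection onto $x_S$ has a closed image. By the Tarski–Seidenberg theorem, the image is a finite union of intervals.

Applying Lemma 2 to a base of $x$ shows that $x_S$ is bounded away from one on $X(q)$. Since the masses are the numbers $1/x_S$, we obtain (12), with $E$ the closure of $W(q)\setminus\{1\}$. If $G$ is strongly connected, then $X(q)$ is compact, and so $0\notin E$.

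For sufficiency, the single rule $S\to a$ handles $E=\emptyset$. For nonempty $E\subset(0,1)$, apply Lemma 4 to $U=\{1/w-1:w\in E\}$.

In the remaining case, apply Lemma 4 to $U=\{1-w:w\in E\}$. Add a new start symbol with rules $S\to ST$ and $S\to a$, each of probability $1/2$. The result is subcritical, and its new equation is $x_S(2-x_T)=1$. A fixed point with $x_T-1=1-w$ extends to $S$ exactly when $w>0$, and the corresponding source has mass $w$. ■

We next show that even the question whether $W(q)=\{1\}$ is hard. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

We use the following $\exists\mathbb R$-complete problem from (Abrahamsen et al., 2018). Given equations of the forms $v=1$, $v+v'=v''$ and $vv'=1$, decide whether they have a solution with all variables in $[1/2,2]$.

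**Theorem 4** *The following questions about a rational subcritical PCFG $q$ are $\exists\mathbb R$-complete.*

*(a) Does $q$ have an inconsistent source?*

*(b) Given that $q$ is strongly connected, does it have at least two inconsistent sources?*

*Proof.* Membership follows from Lemma 1. For hardness we must keep the degree in Lemma 3 constant, which we achieve by using many small blocks.

In an instance of the problem above, substitute $v_i=5/4+3u_i/2$. Give each $u_i$ a fresh partner $u_{i^*}$, with $i^{**}=i$, and add the equation $u_i^2+u_{i^*}^2=1/4$, which enforces the range. Let $g(u)$ be the sum of the squared residuals of all the equations. It has degree four, it has a real zero exactly when the instance is solvable, and $g(0)\ne0$.

For each variable $u_i$, including the partners, create a block $\{A_i,A_i'\}$ with variables $x_i,x_i'$. Put

$$s_i=\frac{x_i+x_i'}2,\qquad \delta_i=\frac{x_i-x_i'}2,\qquad \hat g=m^4g(\delta/m).$$

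Choose an integer $\gamma>0$ such that $(\gamma/9-1)m^4+\hat g$ has nonnegative coefficients. Define forms of degree 14 by

$$h_i=m^{14}+\gamma m^4s_{i^*}^2\left(\delta_i^2s_{i^*}^2+\delta_{i^*}^2s_i^2-\tfrac14s_i^2s_{i^*}^2\right)^2+s_i^4s_{i^*}^6(\hat g-m^4). \qquad (13)$$

Write $\succeq$ for comparison of coefficients in the variables $x_j,x_j'$. Within any block,

$$s\left(\delta^2+\tfrac34s^2\right)=\tfrac1{32}\left(7x^3+5x^2x'+5xx'^2+7x'^3\right)\succeq \tfrac13s^3.$$

Setting $x_i=0$ or $x_i'=0$ makes $\delta_i^2=s_i^2$, and therefore gives

$$h_i-m^{14}\succeq s_i^4s_{i^*}^6\left((\gamma/9-1)m^4+\hat g\right)\succeq0.$$

So Lemma 3 applies with $r=15$ and $c_0=n^{-14}$. As the degree is constant, an integer $t$ and the PCFG in (6) can be computed in polynomial time.

The points with all $s_i=t$ can be written as $x_i=t(1+u_i)$, $x_i'=t(1-u_i)$. At these points,

$$h_i=t^{14}\left(\gamma\,(u_i^2+u_{i^*}^2-\tfrac14)^2+g(u)\right),$$

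which vanishes exactly when $g(u)=0$. Zeros of $g$ have $|u_i|\le1/2$, and so give positive $x$. By (5), $X(q)$ corresponds to $u=0$ together with the zeros of $g$. This proves (b).

For (a), add a new start symbol $S$. Give the rules $S\to SA_1A_1'$ and $S\to SA_{1^*}A_{1^*}'$ probability $1/(2t^2)$ each, and give the rest to $S\to a$. The result is subcritical. Over the old fixed point $\mathbf 1$, the new equation forces $x_S=1$. Over a point of $X(q)$, it reads

$$\tfrac12\,(u_1^2+u_{1^*}^2)\,x_S=1-t^{-2}.$$

This has no solution at $u=0$, and a positive solution at every zero of $g$. ■

The first characterization in Theorem 3, and Theorem 4(a), also hold in Chomsky normal form. To convert our grammars, append a terminal to each rule $A\to B$, place terminals in long rules under fresh nonterminals, and split long rules. Each fresh variable is a monomial in the old ones, so the masses are unchanged, and the expected derivation length stays finite.

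## 6 Estimation

In this section we return to estimation from a tree bank $d_1,\dots,d_\ell$. Its likelihood is $\Lambda(p)=\prod_ip(d_i)$, and its **conditioned likelihood** is

$$\prod_i\frac{p(d_i)}{Z_S(p)}=\Lambda(\mathcal R(p)). \qquad (14)$$

If the tree bank uses every rule, the relative frequency estimate $\hat q$ is the unique maximizer of $\Lambda$, and it is consistent. The maximizers of (14) are then exactly the sources of $\hat q$. For the grammars of Theorem 1(b), one of these is always inconsistent.

**Lemma 5** *Every rational subcritical PCFG $q$ is the relative frequency estimate from some tree bank.*

*Proof.* The expected nonterminal counts form row $S$ of $(I-M)^{-1}$. Hence the vector of expected rule counts is rational and positive, and its relative frequencies are $q$.

The mean of an integrable random vector lies in the convex hull of its values. So the expected count vector is a convex combination of the count vectors of finitely many derivations. The weights satisfy a rational linear system and can be chosen rational. Clearing denominators gives the tree bank. ■

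Thus every set (12) with rational endpoints is the set of masses of the maximizers of (14), for some tree bank. This includes the example in Section 1.

Following (Cohen and Johnson, 2013), now give the rule probabilities a product of Dirichlet priors, with density $\pi$. For data from a subcritical PCFG, the ordinary likelihood drives the posterior probability of inconsistency to zero. The conditioned likelihood behaves differently.

**Theorem 5** *Let $G$ satisfy the hypothesis of Theorem 1(b), and draw the $d_i$ independently from a subcritical PCFG $q$ on $G$. Consider the posterior density proportional to $\pi(p)\Lambda(\mathcal R(p))$.*

*(a) Almost surely, the posterior probability of inconsistency has a positive lower limit as $\ell\to\infty$.*

*(b) If $G$ is strongly connected and $X(q)$ is infinite, that posterior probability tends to one in probability.*

*Proof.* Let $\mathcal U$ be a small closed ball of subcritical PCFGs around $q$. Let $\mathcal V$ consist of all the inconsistent sources that the proof of Theorem 1(b) constructs for members of $\mathcal U$. By Lemma 2 and the continuity noted in that proof, $\mathcal V$ is compact. Also $\mathcal R(\mathcal V)=\mathcal U$.

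We first show that $\mathcal R$ is smooth near $\mathcal V$. For $p\in\mathcal V$, the Jacobian $F'(Z)$ is diagonally similar to the matrix $M$ of $\mathcal R(p)$, so its spectral radius is below one. The implicit function theorem extends $Z$ to a smooth family of positive fixed points $z$ for nearby PCFGs, with $\rho(F'(z))<1$. These are the least fixed points, since $0\le z-Z\le F'(z)(z-Z)$ forces $z=Z$. Thus $Z$ and $\mathcal R$ are smooth near $\mathcal V$.

The Jacobian determinant of $\mathcal R$ is bounded on $\mathcal V$, and $\pi$ lies between positive constants on $\mathcal U\cup\mathcal V$. The area formula therefore gives a $c>0$, independent of the data, with

$$\int_{\mathcal V}\pi(p)\Lambda(\mathcal R(p))\,dp\ \ge\ c\int_{\mathcal U}\pi\Lambda. \qquad (15)$$

The consistent PCFGs contribute at most $\int\pi\Lambda$ to the unnormalized posterior. The ordinary posterior is a product of Dirichlet distributions, which concentrates at $q$ by the law of large numbers. Hence $\int_{\mathcal U}\pi\Lambda\big/\int\pi\Lambda\to1$ almost surely, and the lower limit in (a) is at least $c/(1+c)$.

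For (b), let $e$ be the dimension of the parameter space, and let $f_A$ be the number of occurrences of $A$ in the tree bank. Then

$$\log\frac{\Lambda(\hat q)}{\Lambda(q')}=\sum_Af_A\,\mathrm{KL}(\hat q_A\,\|\,q'_A),$$

and each $f_A/\ell$ has a positive limit. So there are constants $\gamma_1,\gamma_2>0$ such that, eventually and for all $q'\in\mathcal U$,

$$\exp(-\gamma_1\ell\,|q'-\hat q|^2)\le\frac{\Lambda(q')}{\Lambda(\hat q)}\le\exp(-\gamma_2\ell\,|q'-\hat q|^2). \qquad (16)$$

The consistent PCFGs therefore contribute $O(\ell^{-e/2})\Lambda(\hat q)$.

Since $G$ is strongly connected, $\mathcal V$ contains every inconsistent source of $q$. Let $J$ bound the derivative of $\mathcal R$ near $\mathcal V$. By (16), a ball of radius $\ell^{-1/2}$ around any of these sources eventually contributes at least

$$c'\,\ell^{-e/2}\,\Lambda(\hat q)\,\exp\!\left(-\gamma_1\big(J+\sqrt\ell\,|\hat q-q|\big)^2\right),$$

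where $c'>0$ does not depend on the source.

Rule counts have finite variance under a subcritical PCFG, so $\sqrt\ell\,|\hat q-q|$ is bounded in probability. For any fixed $j$, the balls around $j$ distinct inconsistent sources are eventually disjoint and consist of inconsistent PCFGs. Since $j$ is arbitrary, the posterior odds of inconsistency tend to infinity in probability. ■

By Theorem 2, case (b) occurs with three nonterminals. The posterior then becomes certain that the grammar is inconsistent, although the data come from a consistent one.

## 7 Conclusions

We have determined which sets of masses can be compatible with a given distribution of finite derivations. Such a set is a finite union of points and intervals, it is closed in $(0,1]$, and it has $1$ as an isolated point. There are no other restrictions. The consistency guarantee for maximum likelihood estimation thus depends on treating the absence of infinite derivations as an observation.

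Intervals of masses require special rule probabilities. Since $\mathcal R$ is a semialgebraic map from the parameter space to itself, almost every consistent PCFG has finitely many sources. Theorems 1(b) and 5(a), in contrast, hold for all subcritical probabilities. We leave open how the largest finite number of sources depends on the rule set.

## A Fixed points of a component

Here we prove Lemma 2. Substituting $x=\mathbf 1+y$ turns the equations of $K$ into

$$y=M_Ky+Q(y), \qquad (17)$$

where $Q$ has nonnegative coefficients and only terms of degree at least two. We have $Q\ne0$ exactly when $K$ is expansive. The matrix $M_K$ is irreducible, unless it is the $1\times1$ zero matrix.

Suppose $K$ is not expansive. Then the row sums of $M_K$ are at most one. Some row sum is smaller, because members of $K$ have terminating derivations. Hence $\rho(M_K)<1$, and (17) forces $y=0$.

Now let $K$ be expansive. By irreducibility, a nonzero nonnegative solution $y$ is positive. Multiplying (17) by a positive left Perron vector $v$ gives $(1-\rho(M_K))\,v\cdot y=v\cdot Q(y)>0$. So $\rho(M_K)<1$ is necessary.

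Assume it holds. Then $(I-M_K)^{-1}$ has positive entries, and (17) becomes $y=H(y)$ with $H=(I-M_K)^{-1}Q$. Let $|\cdot|$ denote the sum of the coordinates. There is a $\kappa>0$ such that $H_A(y)\ge\kappa|H(y)|$ for all $A$ and all $y\ge0$, and the same $\kappa$ can be used for all PCFGs near $q$. Put

$$\Gamma=\{z:|z|=1,\ z_A\ge\kappa\text{ for all }A\}.$$

For $z\in\Gamma$, the function $|H(sz)|/s$ increases strictly from zero to infinity for $s>0$. It therefore equals one at a unique $s(z)>0$, which is continuous in $z$ and in the rule probabilities. By Brouwer's theorem, the map $z\mapsto H(s(z)z)/s(z)$ has a fixed point in $\Gamma$, and $s(z)z$ then solves (17).

Conversely, every nonzero nonnegative solution has the form $s(z)z$ with $z\in\Gamma$. This proves both compactness statements.

Finally, suppose that two positive solutions satisfy $y'>y$ in every coordinate. Let $\lambda>1$ be the largest number with $y'\ge\lambda y$. Then $y'=H(y')\ge H(\lambda y)\ge\lambda^2y$, a contradiction. ■
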